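\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}

\title{Attainable rates of information-theoretic convergence \\ to the Gumbel distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
We determine, up to constant factors, every rate at which an optimally normalized maximum of i.i.d.\ random variables can converge to the Gumbel distribution in relative entropy. A positive sequence $\varepsilon_n \to 0$ is such a rate if and only if $\varepsilon_n/n$ is comparable to a log-convex sequence. The same criterion holds for Fr\'echet and Weibull limits when only the scale is optimized. The proof uses a standardized version of Johnson's max-score. For a von Mises representation whose auxiliary function is asymptotic to a multiple of $x^\sigma$, with $0 \neq \sigma < 1$, we show that the optimal rate is $(\log n)^{-2}$ and find the best constant in the upper limit.
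\end{abstract}

\section{Introduction and notation}

For sums of independent random variables, the speed of convergence in relative entropy is well understood. After Barron \cite{barron} proved the entropic Central Limit Theorem, the rate $O(1/n)$ was obtained under a Poincar\'e inequality \cite{abbn,jb}, and later under moment conditions \cite{bcg}.

Johnson \cite{johnson} developed a parallel theory for maxima. Let $X_1, X_2, \ldots$ be independent copies of an absolutely continuous random variable $X$ with distribution function $F$ and density $f$. Write $M_n = \max(X_1, \ldots, X_n)$ and $N_n = (M_n - b_n)/a_n$, and let $Y$ be standard Gumbel. Working with the max-score $\Theta = \log(f/F)$, Johnson gave von Mises type conditions for $D(N_n \| Y) \to 0$, and asked for the optimal rate of convergence. Since a poor normalization can slow the convergence arbitrarily, the quantity to study is
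$$ \Delta_n := \inf_{a_n > 0, \; b_n \in \re} D(N_n \| Y). $$

In this paper we answer the question by finding all the rates that occur. Write $s_n \asymp t_n$ if $s_n/t_n$ lies between two positive constants for all large $n$. Our main result, Theorem \ref{thm:main}, states that for a positive sequence $\varepsilon_n \to 0$
\begin{equation} \label{eq:main}
\Delta_n \asymp \varepsilon_n \mbox{ for some $X$} \quad \Longleftrightarrow \quad \frac{\varepsilon_n}{n} \asymp m_n \mbox{ for some log-convex sequence $m_n$.}
\end{equation}
No regularity is assumed of $X$ beyond absolute continuity. For example, $n^p e^{-n}$ is a rate exactly when $p \leq 1$. For $0 \leq b < 1$, the sequence $\exp(-\sqrt{n}\,(1 + b \sin \log n))$ is a rate exactly when $b \leq 1/5$.

In Section \ref{sec:lower} we prove that $\Delta_n \geq J_n$, where $J_n/n$ is an explicit moment sequence built from the max-score. In Section \ref{sec:upper} we show that this lower bound has the correct order whenever $\Delta_n \to 0$, and is then asymptotically within a factor of $4$ unless $F$ is exactly Gumbel on a half-line. In Section \ref{sec:rates} we construct a distribution for each admissible rate, and extend \eqref{eq:main} to Fr\'echet and Weibull limits under scale normalization. Section \ref{sec:vonmises} returns to Johnson's class of distributions, which is indexed by an exponent $\sigma < 1$. For $\sigma = 0$ every log-convex null sequence is a rate. For $\sigma \neq 0$ we prove the sharp bound $\limsup (\log n)^2 \Delta_n \geq \kappa \sigma^2/(1-\sigma)^2$, where $\kappa = 1.0489\ldots$.

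The closest earlier work is that of Rootz\'en \cite{rootzen} on distribution functions of maxima. He showed that every exponential rate can occur, and that faster convergence forces an extreme value distribution. Rates in the uniform and total variation distances are known under von Mises or second-order conditions \cite{balkema,dehaan96,falk}, and Hall \cite{hall} proved that Gaussian maxima cannot converge uniformly faster than $1/\log n$. In the information-theoretic setting, Saeb \cite{saeb} studied rates for R\'enyi entropy, and Padoan and Rizzelli \cite{padoan} gave upper bounds on the relative entropy of threshold excesses. Lei, Ma and Tian \cite{lei} found the exact asymptotics of $D(N_n \| Y)$ for Gaussian $X$ with the classical norming constants. We are not aware of an earlier characterization of all attainable rates.

\begin{definition} \label{def:main}
Let $I = (x_-, x_0)$ be the interval on which $0 < F < 1$, and assume that $\ep X^+ < \infty$. Write $w = -\log F$ and $r = f/F = e^{\Theta} = -w'$, and on $I$ define
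$$ W(x) = \int_x^\infty w(y) \, dy, \qquad a(x) = \frac{W(x)}{w(x)}, \qquad q(x) = \frac{w(x)^2}{W(x)}. $$
We call $\log(r/q) = \Theta - \log q$ the standardized max-score. Using the non-negative functions $\phi(s,t) = s \log(s/t) - s + t$ (with $\phi(0,t) = t$) and $\rho(y) = e^y - 1 - y$, we set
\begin{equation} \label{eq:J}
K(x) = \int_x^{x_0} \phi(r,q) \, dy, \qquad J_n = n \, \ep K(M_n) = n \int_I F^n \phi(r,q) \, dx.
\end{equation}
\end{definition}

The assumption $\ep X^+ < \infty$ costs nothing, since otherwise every $\Delta_n$ is infinite (Lemma \ref{lem:tails}).

\begin{example}
The Gumbel distribution with parameters $\mu$ and $\beta$ has $w = v$, where
\begin{equation} \label{eq:v} v(x) := e^{-(x - \mu)/\beta}. \end{equation}
Here $a = \beta$ and $r = q = v/\beta$, so $K = 0$. For general $X$ and $x \in I$, there is exactly one Gumbel with $\beta = a(x)$ and $v(x) = w(x)$. We call it the Gumbel fitted at $x$. Its max-score at $x$ is $\log q(x)$.
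\end{example}

Passing from $X$ to $M_n$ multiplies both $r$ and $q$ by $n$, so the standardized max-score is unchanged by taking maxima. This explains why a single measure $\phi(r,q)\,dx$ serves for every $n$ in \eqref{eq:J}. By Cauchy--Schwarz, $J_n/n$ is log-convex in $n$.

Throughout, $C$ denotes a constant which may depend on the distribution and may change from line to line, but does not depend on $n$.

\section{Max-score function and a lower bound on relative entropy} \label{sec:lower}

We will use the standard variational inequality
\begin{equation} \label{eq:gibbs} \ep h(N) \leq D(N \| Y) + \log \ep e^{h(Y)}, \end{equation}
valid for measurable $h$ bounded below.

\begin{lemma} \label{lem:tails}
If $\Delta_m < \infty$ for some $m$, then $\ep X^+ < \infty$ and there is a $\lambda > 0$ such that
\begin{equation} \label{eq:left} F(x) \leq C e^{\lambda x} \quad \mbox{for all $x$.} \end{equation}
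\end{lemma}
\begin{proof}
Taking $h(y) = y^+/2$ and $h(y) = e^{-y}/2$ in \eqref{eq:gibbs} shows that $\ep M_m^+$ and $\ep e^{-M_m/a_m}$ are finite for some $a_m>0$. Markov's inequality gives $F(x)^m \leq C e^{x/a_m}$.
\end{proof}

We next rewrite Johnson's max-score formula for relative entropy with a non-negative integrand. This is the time reversal of the usual expression for relative entropy in terms of hazard rates (compare \cite{efron} for Fisher information). With $v$ as in \eqref{eq:v}, define the non-increasing function
$$ T(x) = \int_x^\infty \phi(r, v/\beta) \, dy, \qquad x \in I. $$

\begin{proposition} \label{prop:rep}
If $N_n = (M_n - \mu)/\beta - \log n$, then
$$ D(N_n \| Y) = n \int_{x_-}^\infty F^n \phi(r, v/\beta) \, dx = n \, \ep T(M_n). $$
\end{proposition}
\begin{proof}
The second equality is Tonelli's theorem. For the first, we compare the distribution functions $e^{-nw}$ and $e^{-nv}$, whose log-likelihood ratio is $\log(\beta r/v) - nw + nv$. We have
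$$ \ep \, n w(M_n) = 1 = n \int F^n r \, dx, \qquad \ep \, n v(M_n) = n \int F^n \frac{v}{\beta} \, dx. $$
If the last quantity is finite, the result follows term by term. Otherwise both sides are infinite: the left by \eqref{eq:gibbs} with $h(y) = e^{-y}/2$, and the right because $\phi(s,t) \geq t/2 - s \log 2$.
\end{proof}

The key step is to split off the part of $T$ which no choice of $\mu$ and $\beta$ can remove. The result is a Pythagorean identity in the sense of Csisz\'ar \cite{csiszar}.

\begin{lemma} \label{lem:pyth}
On $I$ we have $T = K + B$, where
$$ B = w \, \big( \rho(P) + \rho(Q) \big), \qquad P = \log(a/\beta), \qquad Q = \log(v/w). $$
\end{lemma}
\begin{proof}
Expanding the definition gives
\begin{equation} \label{eq:B} B = W/\beta + v - 2w + w \log(\beta q/v). \end{equation}
Since $W' = -w$, $w' = -r$ and $v' = -v/\beta$, almost everywhere
$$ B' = q - v/\beta - r \log(\beta q/v) = \phi(r,q) - \phi(r, v/\beta). $$
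Hence for $x < y$ in $I$
\begin{equation} \label{eq:xy} \int_x^y \phi(r, v/\beta) + B(y) = \int_x^y \phi(r,q) + B(x). \end{equation}
If $T(x) = \infty$, letting $y \uparrow x_0$ shows that $K(x) = \infty$.

Otherwise we can expand $T(y)$, using $\int_y^\infty (z-y) r(z) dz = W(y)$, to obtain
$$ T(y) - B(y) = \int_y^\infty r \log r \, dz - w(y) \log q(y) + w(y). $$
This does not depend on $\mu$ and $\beta$. It is non-negative, because $B(y) = 0$ for the Gumbel fitted at $y$. Therefore $0 \leq \phi(w(y), v(y)) \leq B(y) \leq T(y)$. As $y \uparrow x_0$, it follows that $B(y) \to v(x_0) = \int_{x_0}^\infty \phi(r, v/\beta)$, which is read as $0$ if $x_0 = \infty$. So the left side of \eqref{eq:xy} tends to $T(x)$, as required.
\end{proof}

\begin{corollary} \label{cor:lower}
\mbox{ }
\begin{enumerate}
\item For every $n$ we have $\Delta_n \geq J_n$.
\item $K(x) = 0$ if and only if $F$ agrees with a Gumbel distribution function on $[x,\infty)$.
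\item For $x < y$ in $I$ we have $\rho\big(\log a(y) - \log a(x)\big) \leq K(x)/w(y)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 follows from Proposition \ref{prop:rep} and $T \geq K$. For the Gumbel fitted at $x$ we have $T(x) = K(x)$, which gives Part 2. For the same Gumbel, $w(y) \rho(P(y)) \leq T(y) \leq T(x)$, which is Part 3.
\end{proof}

\section{A matching upper bound for the standardized maximum} \label{sec:upper}

We now show that $\mu$ and $\beta$ can be chosen so that $B$ contributes at most a constant multiple of $J_n$. We first treat the linearized problem. From now on $U$ is exponential with mean $1$.

\begin{lemma} \label{lem:linear}
Let $\eta$ be bounded and measurable, with compact support in $(0,\infty)$. Define $h_1$ and $h_2$ by
$$ u h_1' = \eta, \qquad u h_2' = \eta + h_1, \qquad \ep U h_1(U) = \ep U h_2(U) = 0. $$
Then $\ep U \big( h_1(U)^2 + h_2(U)^2 \big) \leq 3 \, \ep \eta(U)^2$, and $h_1(1)^2 + h_2(1)^2 \leq C \, \ep \eta(U)^2$ with $C$ absolute.
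\end{lemma}
\begin{proof}
The Poincar\'e inequality for the Laguerre operator (see \cite{bgl}), applied to the gamma density $u e^{-u}$, states that $\ep U h(U)^2 \leq \ep U^2 h'(U)^2$ whenever $\ep U h(U) = 0$. Hence $\ep U h_1^2 \leq \ep \eta^2$. Integration by parts gives $2 \, \ep \eta h_1 = \ep (U-1) h_1^2$, so that
$$ \ep U h_2^2 \leq \ep (\eta + h_1)^2 = \ep \eta^2 + \ep U h_1^2 \leq 2 \, \ep \eta^2. $$
The last claim follows from these bounds and $|h(1)| \leq \int_1^2 (|h| + |h'|) \, du$.
\end{proof}

\begin{theorem} \label{thm:two}
Suppose that \eqref{eq:left} holds and that $J_n \to 0$. (Both are true if $\Delta_n \to 0$.) Then $J_n \leq \Delta_n \leq C J_n$ for all large $n$. If in addition $F$ does not agree with a Gumbel distribution function on any half-line $[x,\infty)$, then
$$ J_n \leq \Delta_n \leq (4 + o(1)) J_n. $$
\end{theorem}

\begin{proof}
By Section \ref{sec:lower}, $\Delta_n - J_n$ is the infimum of $n \, \ep B(M_n)$ over $\mu$ and $\beta$. We begin with four observations.

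First, since $K$ is non-increasing,
\begin{equation} \label{eq:markov} J_n \geq n F(x)^n K(x). \end{equation}
So $K$ is finite on $I$, and taking $n = \lceil 1/w(x) \rceil$ shows that $K(x)/w(x) \to 0$ as $x \uparrow x_0$.

Second, if $x < y$, $w(x) \leq 2 w(y)$ and $K(x) \leq w(x)$, then Corollary \ref{cor:lower} gives
\begin{equation} \label{eq:step} |\log a(x) - \log a(y)| \leq C \sqrt{K(x)/w(x)}. \end{equation}

Third, direct differentiation gives
\begin{equation} \label{eq:ode} (\log a)' = \frac{r-q}{w}, \qquad (Q - e^P)' = -(e^P - 1) \frac{r}{w}. \end{equation}

Fourth, fix $x_* \in I$. For $x \leq x_*$, the bound \eqref{eq:left} gives $1 + x_* - x \leq C w(x)$, and hence $W(x_*) \leq W(x) \leq C w(x)^2$. Suppose that $1/\beta$, $|\log \beta|$ and $|\log v(x_*)|$ are all at most $L$, where $L \geq 1$. Then $|\log v(x)| \leq C L w(x)$, and \eqref{eq:B} gives
\begin{equation} \label{eq:crude} B(x) \leq e^{C L w(x)} \quad \mbox{for $x \leq x_*$,} \end{equation}
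where $C$ depends only on $F$ and $x_*$.

\medskip \noindent {\bf Case A: $K > 0$ throughout $I$.}
For $u > 0$ let $x_u$ be the largest solution of $n w(x) = u$, and for a function $h$ on $I$ write $h[u] = h(x_u)$. The map $u \mapsto x_u$ carries $du$ to $n r \, dx$, and $M_n$ has the law of $x_U$. We must therefore bound
\begin{equation} \label{eq:goal} \int_0^\infty n B[u] \, e^{-u} du = \int_0^\infty \big( \rho(P[u]) + \rho(Q[u]) \big) \, u e^{-u} du. \end{equation}
By \eqref{eq:ode},
\begin{equation} \label{eq:Q} Q[u] = e^{P[u]} - 1 + \int_1^u \big( e^{P[s]} - 1 \big) \frac{ds}{s} + c, \end{equation}
where $c$ can be given any value by the choice of $\mu$.

Write $J = J_n$ and $k(u) = n K[u]$. Then $k$ is non-decreasing and $\ep k(U) = J$, so $k(u) \leq e^u J$. Define
$$ S = [u_-, u_+], \qquad u_- = J^{3/4}, \qquad u_+ = \tfrac{3}{2} \log(1/J). $$
Since $K > 0$, \eqref{eq:markov} shows that $u_+ = o(n)$. Hence $k(u)/u \to 0$ uniformly for $u \leq u_+$.

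\begin{enumerate}
\item {\em The fitted scale is nearly constant on $S$.} Let $A(u) = a[u]/a[1]$. We sum \eqref{eq:step} over dyadic steps starting from $u = 1$, using $k \leq eJ$ on $[u_-,1]$ and $k \leq J^{1/4}$ on $[1, u_+/2]$. Both sums are geometric, and give $|\log A| \leq C J^{1/8}$ on $[u_-, u_+/2]$. One further step gives $\log A = o(1)$ on $[u_+/2, u_+]$. Hence
\begin{equation} \label{eq:A} \sup_S |A - 1| + \int_S |A - 1| \frac{du}{u} \to 0. \end{equation}

\item {\em Choice of normalization.} Fix $0 < \delta < 1$, on which constants may now depend, and let $\Gamma = \{ x \in I : |q - r| \leq \delta r \}$. By \eqref{eq:ode}, for $u \in S$,
$$ A(u) - 1 = \int_{x_u}^{x_1} \frac{a}{a[1]} \, \frac{q - r}{w} \, dx = \int_1^u \eta(s) \frac{ds}{s} + R(u). $$
Here $R$ is the contribution from outside $\Gamma$, while $\eta(s) = A(s) (q/r - 1)[s]$ if $s \in S$ and $x_s \in \Gamma$, and $\eta(s) = 0$ otherwise. On $\Gamma$ we have $r (q/r-1)^2 \leq 2(1+\delta) \phi(r,q)$, so
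\begin{equation} \label{eq:eta} \ep \eta(U)^2 \leq (2 + 2\delta + o(1)) J. \end{equation}
Take $h_1$ and $h_2$ from Lemma \ref{lem:linear}, and let $\alpha = 1 - h_1(1) = 1 + O(\sqrt{J})$. Choose $\beta = \alpha \, a[1]$, and choose $\mu$ so that $\alpha c = h_2(1) - h_1(1) = O(\sqrt{J})$. Then on $S$
\begin{equation} \label{eq:split} \alpha (e^P - 1) = h_1 + R, \qquad \alpha Q = h_2 + R + \widetilde{R}, \qquad \mbox{where } \widetilde{R}(u) = \int_1^u R(s) \frac{ds}{s}. \end{equation}
Further, \eqref{eq:Q} and \eqref{eq:A} show that $P$ and $Q$ tend to zero uniformly on $S$.

\item {\em Contribution of $S$.} Outside $\Gamma$ we have $|q - r| \leq C \phi(r,q)$, so
$$ |R(u)| \leq C \left| \int_{x_u}^{x_1} \frac{\phi(r,q)}{w} \, dx \right|. $$
For $u \leq 1$ this gives $|R| + |\widetilde{R}| \leq C J/u$. For $u \geq 1$, splitting both integrals at $\max(1, u/2)$ gives $|R| + |\widetilde{R}| \leq C ( u \, k(u/2) + k(u)/u )$. Since $k(u/2)^2 \leq e^u J^2$,
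$$ \int_S \big(|R| + |\widetilde{R}|\big)^2 u e^{-u} du \leq C J^2 \log \frac{1}{u_-} + C J^2 u_+^4 + C J \sup_S \frac{k(u)}{u} = o(J). $$
Uniformly on $S$ we have $\rho(P) + \rho(Q) = (\frac12 + o(1)) ( (e^P-1)^2 + Q^2 )$. So by \eqref{eq:split}, Lemma \ref{lem:linear} and \eqref{eq:eta}, the contribution of $S$ to \eqref{eq:goal} is at most $(3 + 3\delta + o(1)) J$.

\item {\em Contribution of $u < u_-$.} Since $T$ is monotone, $n B[u] \leq n T[u_-] = k(u_-) + n B[u_-] \leq eJ + u_-$. The contribution is therefore $O(J^{3/2})$.

\item {\em Contribution of $u > u_+$.} Fix $x_*$ so that, for $x \geq x_*$, the bound \eqref{eq:step} applies with right side at most $\frac12 \log 2$. We may assume that $x_*$ is the largest point at its level of $w$. For $1 \leq u \leq n w(x_*)$ we obtain $|P[u]| \leq C + \frac12 \log u$, and then $|Q[u]| \leq C \sqrt{u}$ by \eqref{eq:Q}. So $n B[u] \leq e^{C \sqrt{u}}$ in this range.

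The same bounds at $u = n w(x_*)$ allow us to take $L = C \sqrt{n}$ in \eqref{eq:crude}, so $n B[u] \leq n e^{C u/\sqrt{n}}$ for $u \geq n w(x_*)$. Hence, for large $n$, we have $n B[u] \leq e^{u/10}$ for all $u \geq u_+$. The contribution is $O(e^{-0.9 u_+}) = O(J^{1.35})$.
\end{enumerate}
Since $\delta$ is arbitrary, $\Delta_n - J_n \leq (3 + o(1)) J_n$.

\medskip \noindent {\bf Case B: $K(x') = 0$ for some $x' \in I$.}
If $K$ vanishes identically then $X$ is Gumbel, and $\Delta_n = J_n = 0$. Otherwise choose $x_* < x'$ with $K(x_*) > 0$, and use the Gumbel fitted at $x'$. Then $P = Q = 0$ on $[x', \infty)$. For $x \in [x_*, x']$, by \eqref{eq:ode},
$$ |P(x)| + |Q(x)| \leq C \int_x^{x'} |r - q| \, dy \leq C \sqrt{K(x)}, $$
where we use Cauchy--Schwarz and $\phi(r,q) \geq (\sqrt{r} - \sqrt{q})^2$. Thus $B \leq C K$ on $[x_*, \infty)$. By \eqref{eq:crude} and \eqref{eq:markov}, the event $\{ M_n < x_* \}$ contributes at most
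$$ n \int_{n w(x_*)}^\infty e^{Cu/n - u} du \leq C n F(x_*)^n \leq C J_n $$
to $n \, \ep B(M_n)$, which completes the proof.
\end{proof}

\begin{example} \label{ex:exp}
Let $X$ be standard exponential. Then $q/r = 1 - e^{-x}/4 + O(e^{-2x})$ as $x \to \infty$, so $J_n \sim 1/(16 n^2)$. Writing $H_n$ for the harmonic number, $M_n$ has mean $H_n$ and entropy $1 + H_n - \log n - 1/n$ (see \cite{johnson}), and $\ep e^{-t M_n} = \prod_{j \leq n} (1 + t/j)^{-1}$. Optimizing over the location leaves
$$ \Delta_n = \min_{t > 0} \Big( (t-1) H_n + \log n + \frac1n - \log t - \sum_{j=1}^n \log(1 + t/j) \Big). $$
At $t = 1$ this convex function has value $1/n - \log(1+1/n)$, derivative $-1/(n+1)$ and second derivative tending to $\pi^2/6$. Hence $\Delta_n \sim (1 - 6/\pi^2)/(2n^2)$. So the constant $4$ in Theorem \ref{thm:two} cannot be reduced below $8(1 - 6/\pi^2) = 3.13\ldots$.
\end{example}

\section{Log-convexity and attainable rates} \label{sec:rates}

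To construct examples, we approximate a log-convex sequence by a sum of exponentials. The following lemma adapts the tangent line method used to approximate log-convex weights by power series \cite{abakumov,erdos}.

\begin{lemma} \label{lem:atoms}
Let $m_1, m_2, \ldots$ be positive and log-convex, with $m_n \to 0$. There are finite or infinite sequences $u_1 > u_2 > \cdots > 0$ and $c_j > 0$ such that
$$ \tfrac12 m_n \leq \sum_j c_j e^{-n u_j} \leq 4 m_n \quad \mbox{for all $n \geq 1$.} $$
\end{lemma}
\begin{proof}
Let $h$ be the convex piecewise linear interpolation of $\log_2 m_n$, and put $t_1 = 1$. Given $t_j$, let $L_j$ be the line of largest slope through $(t_j, h(t_j) - 1)$ that lies below $h$ on $[t_j, \infty)$. Its slope is at least $h'(t_j+)$, so $h - L_j \geq 1$ on $[1, t_j]$. The slope is negative because $h \to -\infty$.

If $h - L_j \leq 1$ on $[t_j, \infty)$, we put $\tau_j = \infty$ and stop. Otherwise $h - L_j$ eventually grows at least linearly. By maximality of the slope it then vanishes at some $\tau_j > t_j$, which we can take to be an integer. Let $t_{j+1} > \tau_j$ be the point at which $h - L_j$ returns to $1$, and continue. If the process never stops then $t_j \to \infty$.

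Define $c_j e^{-t u_j} = 2^{L_j(t)}$. The lower bound holds because $\max_j L_j \geq h - 1$. The slopes increase strictly and $L_j(\tau_j) = h(\tau_j)$ for finite $\tau_j$, so
$$ L_{j+1} \leq L_j - 1 \mbox{ on } [1, \tau_j], \qquad L_j \leq L_{j+1} - 1 \mbox{ on } [\tau_{j+1}, \infty). $$
At each $t$, the sum $\sum_j 2^{L_j(t)}$ is therefore bounded by two geometric series with ratio $1/2$ and first term at most $2^{h(t)}$.
\end{proof}

\begin{theorem} \label{thm:main}
Let $\varepsilon_n > 0$ and $\varepsilon_n \to 0$. The following are equivalent:
\begin{enumerate}
\item There is an absolutely continuous $X$ with $\Delta_n \asymp \varepsilon_n$.
\item There is a positive log-convex sequence $m_n$ with $\varepsilon_n \asymp n \, m_n$.
\end{enumerate}
In this case $X$ can be chosen so that also $D(M_n - \log n \| Y) \asymp \varepsilon_n$.
\end{theorem}
\begin{proof}
If $\Delta_n \asymp \varepsilon_n$, then Theorem \ref{thm:two} gives $\varepsilon_n \asymp J_n$. From some point on, $J_n/n$ is finite, positive and log-convex, and we can extend it geometrically to smaller $n$.

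For the converse we cut holes in the Gumbel distribution. Take $u_j$ and $c_j$ from Lemma \ref{lem:atoms}, and let
\begin{equation} \label{eq:omega} \omega(u) = \sum_{j : \, u_j < u} c_j. \end{equation}
Then $\omega \leq 4 e^{u_1} m_1$ and $\omega(1/n) \leq 4 e \, m_n = o(1/n)$, so $\omega(u) \leq C u$. The intervals
$$ G_j = \big( u_j + \omega(u_j), \; u_j + \omega(u_j) + c_j \big) $$
are disjoint. Let $w(x)$ be the Lebesgue measure of $(0, e^{-x}) \setminus \bigcup_j G_j$. Then $F = e^{-w}$ is an absolutely continuous distribution function with $I = \re$.

When $e^{-x} \in G_j$ we have $r(x) = 0$ and $w(x) = u_j$. At almost every other point $r(x) = e^{-x}$. So Proposition \ref{prop:rep} gives
$$ \Delta_n \leq D(M_n - \log n \| Y) = n \sum_j c_j e^{-n u_j} \leq 4 n \, m_n. $$
On the other hand $W(x) \leq e^{-x}$, and if $e^{-x} \in G_j$ then $e^{-x} \leq u_j + \omega(2 u_j) \leq C w(x)$. At such points $\phi(r,q) = q \geq e^{-x}/C$. Hence
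$$ \Delta_n \geq J_n \geq \frac{n}{C} \sum_j c_j e^{-n u_j} \geq \frac{n \, m_n}{2C}. $$
\end{proof}

\begin{example}
The criterion says that $\log(\varepsilon_n/n)$ is within a bounded distance of a convex sequence. In particular, it can exceed its chords only by a bounded amount.
\begin{enumerate}
\item For $c > 0$, the sequence $n^p e^{-cn}$ is a rate if and only if $p \leq 1$. Indeed $(p-1) \log t$ is convex for $p \leq 1$. For $p > 1$ it exceeds its chord over $[1, 2n-1]$ by order $\log n$ at the midpoint.
\item For $0 \leq b < 1$, the sequence $\exp(-\sqrt{n}\,(1 + b \sin \log n))$ is a rate if and only if $b \leq 1/5$. Here the second derivative of $\log(\varepsilon_t/t)$ is
$$ \frac{1 + 5 b \sin \log t}{4 t^{3/2}} + \frac{1}{t^2}, $$
which is positive if $b \leq 1/5$. If $b > 1/5$, then for some $c>0$ it is below $-c t^{-3/2}$ on arbitrarily distant intervals $[t, (1+c)t]$. On these the function exceeds its chord by order $\sqrt{t}$.
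\end{enumerate}
Taking $b = 1/4$ gives a decreasing sequence which lies between the two rates $e^{-2\sqrt{n}}$ and $e^{-\sqrt{n}/2}$, but is not itself a rate.
\end{example}

We also obtain a precise relative entropy version of Rootz\'en's theorem \cite{rootzen}.

\begin{corollary}
If $\Delta_n \to 0$ and $X$ is not Gumbel, then
$$ \lim_{n \to \infty} \Delta_n^{1/n} = \sup \{ F(x) : K(x) > 0 \} > 0. $$
In particular, exponential decay along any subsequence forces $F$ to be exactly Gumbel on a half-line.
\end{corollary}
\begin{proof}
By \eqref{eq:J}, $J_n^{1/n}$ tends to the essential supremum of $F$ with respect to $\phi(r,q) \, dx$. Now apply Theorem \ref{thm:two} and Corollary \ref{cor:lower}.
\end{proof}

We next treat the other two extreme value types, with their classical form of normalization. For $\alpha > 0$, the Fr\'echet and Weibull laws of index $\alpha$ are those of $e^{Y/\alpha}$ and $-e^{-Y/\alpha}$.

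\begin{theorem} \label{thm:types}
The equivalence in Theorem \ref{thm:main} remains true if $\Delta_n$ is replaced by any one of
$$ \Delta_n^0 := \inf_{b \in \re} D(M_n - b \, \| \, Y), \qquad \inf_{a > 0} D \Big( \frac{M_n}{a} \, \Big\| \, e^{Y/\alpha} \Big), \qquad \inf_{a > 0} D \Big( \frac{M_n - x_0}{a} \, \Big\| \, {-e^{-Y/\alpha}} \Big), $$
where $\alpha > 0$ is fixed, and $x_0$ is required to be finite in the last case.
\end{theorem}
\begin{proof}
The second quantity is finite only if $X > 0$, and is then $\Delta_n^0$ for $\alpha \log X$. The third is $\Delta_n^0$ for $-\alpha \log(x_0 - X)$. So we need only consider $\Delta_n^0$. Since $\Delta_n \leq \Delta_n^0 \leq D(M_n - \log n \| Y)$, the examples of Theorem \ref{thm:main} attain every admissible rate.

Conversely, suppose that $\Delta_n^0 \asymp \varepsilon_n$. With $\beta = 1$, Lemma \ref{lem:pyth} reads $T = K_0 + w \rho(Q)$, where $K_0 = K + w \rho(\log a)$. Since $K_0 = \min_\mu T$, it is non-increasing. Put $J = n \, \ep K_0(M_n) \leq \Delta_n^0$. Then $J/n = \int_0^\infty \pr(K_0(X) > t)^n dt$ is log-convex in $n$, so it suffices to prove that $\Delta_n^0 \leq C J$.

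As in \eqref{eq:markov}, $J \geq n F(x)^n K_0(x)$, so $K_0$ is finite and $K_0/w \to 0$. Since $\Delta_n^0 > 0$, there is an $x'$ with $K_0(x') > 0$. Choose $x_* \in I$ with $F(x_*) < F(x')$, largest at its level of $w$. Then $K_0/w$ is bounded on $[x_*, x_0)$. Choosing $\mu$ so that $Q(x) = 0$ shows that $\rho(Q(y) - Q(x)) \leq K_0(x)/w(y)$ for $x < y$. Hence \eqref{eq:step} holds on $[x_*,x_0)$ with $Q$ and $K_0$ in place of $\log a$ and $K$.

In the notation of Case A above, let $k(u) = n K_0[u] \leq e^u J$, and now choose $\mu$ so that $Q[1] = 0$. We bound $\ep U \rho(Q[U])$ in three ranges.
\begin{enumerate}
\item For $u \leq 1$ we have $u \rho(Q[u]) \leq n T[1] = k(1) \leq e J$.
\item For $1 \leq u \leq n w(x_*)$, write $Q[u] = y_1 + y_2$ with $y_1 = Q[\max(1, u/2)]$. Dyadic steps give $|y_1| \leq C \min( \sqrt{k(u/2)}, \log 2u )$ and $|y_2| \leq C \sqrt{k(u)/u} \leq C$. Since $\rho$ is convex and $\rho(y) \leq y^2 e^{|y|}$,
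$$ u \rho(Q[u]) \leq C u^C k(u/2) + C k(u) \leq C u^C e^{u/2} J + C k(u), $$
which has expectation $O(J)$.
\item For $x < x_*$ we have $|\log v(x)| \leq C \log n + C w(x)$, by the previous range and \eqref{eq:left}. So $w \rho(Q) \leq n^C e^{Cw}$, and the contribution is $O(n^C F(x_*)^n) = o(F(x')^n) = o(J)$.
\end{enumerate}
Adding these gives $\Delta_n^0 \leq CJ$.
\end{proof}

\section{von Mises representation and the optimal rate} \label{sec:vonmises}

The distributions built in Theorem \ref{thm:main} have gaps in their support. We now ask what is possible under the upper tail hypotheses of \cite{johnson}.

\begin{condition} \label{cond:vm}
Assume that \eqref{eq:left} holds, that $x_0 = \infty$, and that for large $x$
$$ 1 - F(x) = c(x) \exp \Big( - \int_{z_0}^x \frac{du}{g(u)} \Big). $$
Assume further that, as $x \to \infty$, we have $g' \to 0$ and $g f/(1-F) \to 1$, and that $c(x)$ and $g(x)/x^\sigma$ have finite positive limits for some $\sigma < 1$.
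\end{condition}

\begin{remark}
In \cite{johnson} the lower tail is only assumed to have moments of all orders. Lemma \ref{lem:tails} shows that this needs to be strengthened to \eqref{eq:left}. For instance, if $F(x) = \exp(-\sqrt{|x|})$ for large negative $x$, then $\Delta_n = \infty$ for every $n$.
\end{remark}

When $\sigma = 0$, the convergence can be arbitrarily slow or exponentially fast:

\begin{proposition}
For every positive log-convex sequence $\varepsilon_n \to 0$, there is an $X$ with positive density, satisfying Condition \ref{cond:vm} with $g = 1$, such that $\Delta_n \asymp \varepsilon_n$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:atoms} to a small multiple of $\varepsilon_n$, and define $\omega$ by \eqref{eq:omega}. Then $\omega \leq 1/4$, $\omega(0+) = 0$ and $n \int_0^\infty e^{-nu} \omega(u) du \asymp \varepsilon_n$. Let $\eta = \pm \sqrt{\omega}$, with signs chosen so that $\int \eta \, du/u$ vanishes over $[1/(i+1), 1/i]$ and over $[i, i+1]$ for each $i \geq 1$. Define
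$$ A(u) = \exp \int_1^u \eta(s) \frac{ds}{s}, \qquad x(u) = -A(u) - \int_1^u A(s) \frac{ds}{s}. $$
Then $|\log A(u)| \leq \min(u, 1/u)$, so $x(u) + \log u$ converges at $0$ and at $\infty$. Also $x' = -A(1+\eta)/u < 0$.

Let $w$ be the inverse function of $x(\cdot)$, and $F = e^{-w}$. At the point $x(u)$ we have
$$ r = \frac{u}{A(1+\eta)}, \qquad W = \int_0^u A (1+\eta) \, ds = u A, \qquad \frac{q}{r} = 1 + \eta. $$
Since $e^x w(x)$ has positive limits at $\pm\infty$ and $r/w \to 1$ at $+\infty$, Condition \ref{cond:vm} holds with $g = 1$. Finally $J_n = n \int_0^\infty e^{-nu} (\eta - \log(1+\eta)) \, du \asymp \varepsilon_n$, and Theorem \ref{thm:two} applies.
\end{proof}

When $\sigma \neq 0$ the scale $a_n$ must drift, and this has an unavoidable cost. The second, third and fourth cumulants of $Y$ are $k_2 = \pi^2/6$, $k_3 = 2 \zeta(3)$ and $k_4 = \pi^4/15$. Define
$$ \kappa := \frac18 \min_{c_0, c_1} \ep (Y^2 - c_1 Y - c_0)^2 = \frac18 \Big( k_4 + 2 k_2^2 - \frac{k_3^2}{k_2} \Big) = \frac{11 \pi^4}{720} - \frac{3 \zeta(3)^2}{\pi^2} = 1.0489\ldots. $$
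The number $2\kappa$ is known in statistics as the efficient Fisher information for the shape parameter of the generalized extreme value family at the Gumbel \cite{hosking}.

\begin{theorem} \label{thm:drift}
Suppose that $X$ satisfies Condition \ref{cond:vm} with $\sigma \neq 0$, and let $\theta = \sigma/(1-\sigma)$. Then
$$ \limsup_{n \to \infty} \, (\log n)^2 \Delta_n \geq \kappa \theta^2. $$
For every such $\sigma$, there is an $X$ satisfying Condition \ref{cond:vm} for which equality holds.
\end{theorem}
\begin{proof}
Suppose that the upper limit $L$ is finite, and choose $a_n$ and $b_n$ with $D(N_n \| Y) \leq \Delta_n + 1/n$. The canonical norming constants are $b_n^*$ and $g(b_n^*)$, where $1 - F(b_n^*) = 1/n$ (see \cite[Chapter 1]{resnick}). Condition \ref{cond:vm} gives $b_n^* \asymp (\log n)^{1/(1-\sigma)}$, and convergence of types gives $a_n \sim g(b_n^*) \asymp (\log n)^\theta$.

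Let $V(s)$ be the quantile of $F$ at level $\exp(-e^{-s})$, so that $M_n$ has the law of $V(\log n + Y)$. For large real $s$ put $n = \lfloor e^s \rfloor$, $\tilde{a}_s = a_n$ and
$$ e_s(z) = \frac{V(s+z) - b_n}{a_n} - z. $$
The law of $Y + e_s(Y)$ is within $O(e^{-s})$ of that of $N_n$ in total variation. By Pinsker's inequality it is within $O(1/s)$ of that of $Y$. Since $z + e_s(z)$ is increasing, it follows that $e_s = O(1/s)$ locally uniformly. The averages $(\log t)^{-1} \int_{s_0}^t e_s \, ds$ are therefore locally bounded. Along some sequence $t \to \infty$ they converge weak-$*$ on compact sets to a function $p$.

\begin{enumerate}
\item {\em The limit $p$ is quadratic.} Fix $y > 0$. By definition,
$$ y + z + e_s(y+z) - \frac{\tilde{a}_{s+y}}{\tilde{a}_s} \big( z + e_{s+y}(z) \big) $$
does not depend on $z$. Comparing $z = 0$ with $z = 1$ gives $\tilde{a}_{s+y}/\tilde{a}_s = 1 + O(1/s)$. Hence, locally uniformly in $z$,
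$$ e_s(y+z) - e_{s+y}(z) = z \log( \tilde{a}_{s+y}/\tilde{a}_s ) + c(s,y) + O(s^{-2}). $$
Integrating over $[s_0,t]$, the logarithm telescopes to $\theta y \log t + O(1)$, and replacing $e_{s+y}$ by $e_s$ changes the integral by $O(1)$. So $p(y+z) - p(z) = \theta y z + c(y)$ for almost every $z$. The distribution $p' - \theta z$ is thus translation invariant, and $p(z) = \theta z^2/2 + p_1 z + p_0$ for some $p_0$ and $p_1$.

\item {\em The lower bound.} Let $h$ be smooth with compact support. Then
$$ \ep h(N_n) = \ep h(Y) + \ep h'(Y) e_s(Y) + O(s^{-2}). $$
Applying \eqref{eq:gibbs} to $h/s$ gives $s \, \ep h'(Y) e_s(Y) \leq L + \frac12 \var h(Y) + o(1)$. Averaging with respect to $ds/s$ and integrating by parts,
$$ \ep h(Y) \xi(Y) = \ep h'(Y) p(Y) \leq L + \tfrac12 \var h(Y), \qquad \mbox{where } \xi = (1 - e^{-z}) p - p'. $$
Since $\ep \xi(Y) = 0$, letting $h(Y) \to \xi(Y)$ in $L^2$ gives $L \geq \frac12 \ep \xi(Y)^2$. Writing $f_Y$ for the Gumbel density, we have $( \xi^2 - (p - p')^2 ) f_Y = ( e^{-z} p^2 f_Y )'$. Therefore
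\begin{equation} \label{eq:quad} L \geq \tfrac12 \ep \big( p(Y) - p'(Y) \big)^2 \geq \kappa \theta^2, \end{equation}
because $p - p'$ is a quadratic with leading coefficient $\theta/2$.

\item {\em Equality.} Now choose $p_0$ and $p_1$ to give equality in the second inequality of \eqref{eq:quad}. Note that $\theta > -1$, and let $X = V(Y)$, where $V'(s) = \max(s,1)^\theta$ and $V(1) = 1/(1+\theta)$. Condition \ref{cond:vm} holds with $g = V' \circ V^{-1}$, which equals $((1+\theta)x)^\sigma$ for large $x$. With $s = \log n$, take
$$ N_n = \Big( 1 + \frac{p_1}{s} \Big) \frac{M_n - V(s)}{V'(s)} + \frac{p_0}{s}. $$
The corresponding $e_s$ satisfies $s e_s \to p$ and $s e_s' \to p'$ pointwise. Proposition \ref{prop:rep} gives
$$ D(N_n \| Y) = \ep \rho(\ell_s(Y)), \qquad \mbox{where } \ell_s = \log(1 + e_s') - e_s. $$
For $|z| \leq \sqrt{s}$ we have $|e_s(z)| + |\ell_s(z)| \leq C(1+z^2)/s$. By dominated convergence, this range contributes $(\kappa \theta^2 + o(1))/s^2$.

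For $|z| > \sqrt{s}$ we have $|\ell_s(z)| \leq C |z|^C$, and we use $\rho(\ell) \leq e^\ell + |\ell|$. The range $z < -\sqrt{s}$ contributes $o(s^{-2})$, because $f_Y$ decays doubly exponentially there. So does the range $z > \sqrt{s}$, because $f_Y(z) \leq e^{-z}$ and
$$ \int_{\sqrt{s}}^\infty e^{\ell_s - z} dz = \int_{\sqrt{s}}^\infty (1 + e_s') e^{-z - e_s} dz \leq C e^{-\sqrt{s}}. $$
\end{enumerate}
Hence $(\log n)^2 D(N_n \| Y) \to \kappa \theta^2$ for this $X$, which completes the proof.
\end{proof}

For example, consider any distribution satisfying Condition \ref{cond:vm} with the Gaussian exponent $\sigma = -1$. No normalization achieves $D(N_n \| Y) \leq 0.26/(\log n)^2$ for all large $n$. No second-order condition on the tail is needed for this conclusion.

Two questions remain open. The best constant in Theorem \ref{thm:two} lies between $3.13$ and $4$, and we have not determined it. Also, Theorem \ref{thm:types} treats Fr\'echet and Weibull limits with the location held fixed, and we do not know whether \eqref{eq:main} continues to hold for them when the location is optimized too.

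\end{document}
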